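# Linearly Representable Submodular Functions on Diamonds: Minimization Is P-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

A function $f$ on a lattice is submodular if $f(x)+f(y)\ge f(x\vee y)+f(x\wedge y)$. On the lattice of subsets, Gurjar and Rathi showed that submodular functions built from ranks of given subspaces can be minimized in randomized NC, and asked how far such algebraic algorithms reach. We show that they do not reach products of diamonds, unless $\mathrm P\subseteq\mathrm{RNC}$. Over every fixed prime field $\mathbb F_p$, minimizing a linearly representable submodular function on a product of diamonds is P-complete when the number of atoms is part of the input. All weights are unary. The proof simulates a circuit by evaluating low-degree polynomials at new points and permuting their values.

The same instances show that linearly representable $k$-submodular minimization is P-hard for unbounded $k$. We also show that minimizing a submodular function on diamonds that is given as a sum of unary and binary terms with values in $\{0,1,2\}$ is hard for P under quasi-polynomial reductions. There the sum is submodular, but its terms need not be.

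**Keywords and phrases:** Submodular Minimization, Parallel Algorithms, P-Completeness, Modular Lattices

## 1 Introduction

Submodularity makes sense on any lattice. The basic example beyond the lattice of subsets is a product of *diamonds*. The diamond $M_k$ consists of a least element $\bot$, a greatest element $\top$, and $k$ incomparable *atoms* between them. Submodular functions on such products arise in valued constraint satisfaction [14], in fractional matroid matching [8], and in the computation of non-commutative rank [12]. Kuivinen [15] minimized them in pseudo-polynomial time, and Fujishige, Király, Makino, Takazawa and Tanigawa [8] in polynomial time. A recent preprint treats all products of finite modular lattices [22].

**Parallel complexity of submodular minimization.** There are two familiar obstacles to minimizing submodular functions in parallel. One is large numbers: minimum $(s,t)$-cut with binary capacities is P-complete [9]. The other is oracle access, under which polynomially many rounds of queries are needed [4].

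Both disappear when the weights are small and the function is given by matrices. Gurjar and Rathi [11] showed that such *linearly representable* set functions can be minimized in RNC. Linear matroid parity [16], its fractional version [17] and non-commutative rank [5, 13] also reduce to the rank of a random matrix, and the last of these is a submodular minimization problem on a lattice of subspaces. Gurjar and Rathi asked for the most general class of submodular functions that algebraic algorithms can handle. These examples suggest that a linear representation and small weights might suffice on any lattice where minimization is tractable. We show that this is false, unless $\mathrm P\subseteq\mathrm{RNC}$.

### Our contributions

The *height* $|a|$ of $a\in M_k$ is $0$ for $\bot$, $1$ for an atom and $2$ for $\top$. For $x\in M_k^E$, let $|x|=\sum_e|x_e|$.

▶ **Definition 1** (Linearly representable (LR) functions on diamonds). *A linear representation over a field $\mathbb F$ is a family of subspaces $V_e(a)\subseteq\mathbb F^d$, for $e\in E$ and $a\in M_k$, such that*

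$$V_e(\bot)=0\quad\text{and}\quad V_e(a\vee b)=V_e(a)+V_e(b).$$

*Together with non-negative integers $w_e$, given in unary, it defines the LR function*

$$f(x)=\dim\Big(\sum_{e\in E}V_e(x_e)\Big)-\sum_{e\in E}w_e|x_e|.$$

Every LR function is submodular. With the two-element lattice in place of $M_k$, this is the class of Gurjar and Rathi, up to an additive constant [11, Lemma 12]. The conditions of Definition 1 can be checked by rank computations, so no promise is involved.

▶ **Theorem 2** (LR submodular minimization on diamonds). *Fix a prime $p$. Given $k$ and an LR function on $M_k^E$ over $\mathbb F_p$, deciding whether it takes a negative value is P-complete under logspace reductions. The same holds over fields of characteristic $p$ and polynomial size, even if all $w_e=1$ and $\dim V_e(a)\le2$ for every atom $a$.*

The theorem can be stated without lattices. By Edmonds' partition theorem, a ground set splits into an independent set of one matroid and an independent set of another exactly when $r_1(S)+r_2(S)\ge|S|$ for all $S$. For linear matroids this can be tested in RNC. The following version of the condition behaves differently.

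▶ **Corollary 3.** *Let two linear matroids, with rank functions $r_1,r_2$, be given over a field of characteristic $p$ and polynomial size. Suppose their ground set is partitioned into classes of size $k$, where $k$ is part of the input, and in both matroids any two elements of a class span that class. It is P-complete to decide whether*

$$r_1(S)+r_2(S)\ \ge\sum_{\text{classes }C}\min\{2,|S\cap C|\}\quad\text{for all }S.$$

**The idea of the proof.** Reductions from circuits to minimum cut lose a constant factor at each gate, which is why they need exponential capacities. We instead store the whole memory of the circuit in a polynomial of degree at most $D$, held at $m\gg D$ points. A rank function derived from the Welch–Berlekamp decoder [21] moves the polynomial to new points, at an *additive* loss of $D$.

Between two moves we may apply any permutation to each value, because every permutation of the atoms is an automorphism of $M_k$. Such operations seem unable to combine values at different points. However, if $G$ has coefficients in $\mathbb F_q$, then $G(\alpha)$ determines $G(\alpha^q)$, and this is enough for universal computation.

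A related use of the Frobenius map underlies folded Reed–Solomon codes [18]. Low-degree encodings of configurations appear in the refereed games of Feige and Kilian [6]. Our register programs follow Bennett [2] and Ben-Or and Cleve [1].

### Further applications

A submodular set function that is a sum of unary and binary terms is minimized by one minimum cut computation. For small values this is in RNC. On diamonds, the method gives the following.

▶ **Theorem 4.** *The circuit value problem reduces, in polylogarithmic space and with quasi-polynomial output size, to minimizing a submodular function on $M_k^E$ given as a sum of unary and binary terms with values in $\{0,1,2\}$. Here $k$ is part of the input, and the individual terms need not be submodular. Hence this problem is not in quasi-NC unless $\mathrm P\subseteq$ quasi-NC.*

### Variants

Section 4.1 gives two variants of Theorem 2.

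1. **Approximation with few atoms.** Let $n=|E|$ and fix $\delta>0$. It is P-hard to distinguish $\min f=0$ from $\min f\le-n^{1-\delta}$, even when $k\le n^\delta$.
2. **$k$-submodular functions.** When $\top$ is forbidden, our instances become $k$-submodular in the sense of Huber and Kolmogorov [19], and minimizing them remains P-hard.

## 2 Preliminaries

**Complexity classes.** NC consists of the problems solvable in polylogarithmic time with polynomially many processors. RNC also allows random bits, and quasi-NC allows quasi-polynomially many processors.

We use the following P-complete form of the circuit value problem (see [10]). There are gates $1,\dots,s$. Gate $1$ has value $0$, and each gate $i\ge2$ is the NAND of two earlier gates. The question is whether gate $s$ has value $1$.

### 2.1 Submodular functions on diamonds

Meets and joins in $M_k^E$ are taken coordinatewise. Two distinct atoms have meet $\bot$ and join $\top$, so $|x|+|y|=|x\vee y|+|x\wedge y|$.

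For a linear representation, put $V(x)=\sum_eV_e(x_e)$. Then $V(x\vee y)=V(x)+V(y)$ and $V(x\wedge y)\subseteq V(x)\cap V(y)$. Thus the *rank function* $\dim V(x)$ is submodular, and so is every LR function. By taking direct sums, a sum of rank functions is again a rank function.

▶ **Lemma 5** ([8]). *An integer-valued submodular function $f$ on $M_k^E$, given by a value oracle, can be minimized in time polynomial in $|E|$, $k$ and $\log\max|f|$.*

### 2.2 Conjugate points

For $c\in\mathbb F_q$, let $A(c)=\{\alpha\in\mathbb F_{q^2}:\alpha+\alpha^q=c\}$.

▶ **Lemma 6.** *The sets $A(c)$ are disjoint and have $q$ elements each. For every $G\in\mathbb F_q[X]$ and $\alpha\in A(c)$, we have $G(c-\alpha)=G(\alpha)^q$.*

**Proof.** These sets are the fibres of the trace, which is a surjective $\mathbb F_q$-linear map from $\mathbb F_{q^2}$ to $\mathbb F_q$. The automorphism $y\mapsto y^q$ fixes the coefficients of $G$, so $G(\alpha)^q=G(\alpha^q)=G(c-\alpha)$. ◀

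## 3 P-completeness of LR submodular minimization

We first show that minimization can decide the outcome of a special kind of computation on polynomials. We then reduce circuits to this special case.

### 3.1 The special case of Reed–Solomon programs

▶ **Definition 7.** *A Reed–Solomon program of width $m$ over a finite field $K$ is a sequence of steps $t=1,\dots,T$. Step $t$ consists of a set $A_t\subseteq K$ of size $m$ and a permutation $\pi_{t,\alpha}$ of $K$ for each $\alpha\in A_t$. Consecutive sets $A_t$ are disjoint.*

*A run of degree $D$ is a sequence of polynomials $P_0=0,P_1,\dots,P_T\in K[X]$ of degree at most $D$ such that*

$$P_t(\alpha)=\pi_{t,\alpha}\big(P_{t-1}(\alpha)\big)\quad\text{for all }t\text{ and }\alpha\in A_t.\tag{1}$$

*The run accepts if $P_T=0$, and rejects if $P_T$ is a nonzero constant.*

▶ **Lemma 8.** *A program and a bound $D$ determine an explicit LR function $f$ over $K$, with $|E|=Tm$, $k=|K|+1$, all $w_e=1$ and $\dim V_e(a)\le2$ for atoms $a$, such that:*

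- *if the program has an accepting run of degree $D$, then $\min f\le(T-1)D-m$;*
- *if it has a rejecting run of degree $D$, then $\min f=0$.*

The construction does not use the run. Identify $M_k$ with the lattice of subspaces of $K^2$. Its atoms are the lines $[y]=\operatorname{span}(1,y)$ for $y\in K$, and $[\infty]=\operatorname{span}(0,1)$. A permutation $\pi$ of $K$ gives a lattice automorphism that sends $[y]$ to $[\pi(y)]$ and fixes $[\infty]$, $\bot$ and $\top$. We denote it by $\pi$ as well.

Let $E=\{(t,\alpha):1\le t\le T,\ \alpha\in A_t\}$. Consider the space

$$W=\{(R,Q)\in K[X]^2:\ \deg R<m+D,\ \deg Q<m\},$$

which has dimension $2m+D$. For $\alpha\in K$, define a linear map $\varphi_\alpha$ from $K^2$ to the dual space $W^*$ by

$$\varphi_\alpha(u,v):\ (R,Q)\longmapsto uR(\alpha)+vQ(\alpha).$$

For $1\le t<T$, we connect steps $t$ and $t+1$ by

$$\rho_t(x)=\dim\Big(\sum_{\alpha\in A_t}\varphi_\alpha\big(\pi_{t,\alpha}(x_{t,\alpha})\big)+\sum_{\alpha\in A_{t+1}}\varphi_\alpha(x_{t+1,\alpha})\Big).$$

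For the two ends, let $\psi(u,v)=v$, which has kernel $[0]$, and put

$$\rho_0(x)=\sum_{\alpha\in A_1}\dim\psi(x_{1,\alpha}),\qquad \rho_T(x)=\sum_{\alpha\in A_T}\dim\psi\big(\pi_{T,\alpha}(x_{T,\alpha})\big).$$

Linear maps and lattice automorphisms preserve joins, so each $\rho_t$ is a rank function. Hence

$$f(x)=\sum_{t=0}^T\rho_t(x)-|x|\tag{2}$$

is an LR function. An atom in coordinate $(t,\alpha)$ contributes one vector to $\rho_{t-1}$, one to $\rho_t$, and nothing else. This gives the bound on $\dim V_e(a)$.

Given a run, call $[P_{t-1}(\alpha)]$ the *true atom* of coordinate $(t,\alpha)$. By (1), its image under $\pi_{t,\alpha}$ is $[P_t(\alpha)]$.

▷ **Claim 9.** If the run accepts and $x$ consists of the true atoms, then $f(x)\le(T-1)D-m$.

**Proof.** For $1\le t<T$, the space in the definition of $\rho_t(x)$ is spanned by functionals of the form $(R,Q)\mapsto R(\alpha)+P_t(\alpha)Q(\alpha)$. All of them vanish on the $m$-dimensional subspace $\{(-P_tQ,Q):\deg Q<m\}$ of $W$. So $\rho_t(x)\le m+D$.

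Since $P_0=P_T=0$, we have $\rho_0(x)=\rho_T(x)=0$. Therefore $f(x)\le(T-1)(m+D)-Tm$. ◁

For the other direction, fix any $x\in M_k^E$. Say that a coordinate *agrees* if it contains its true atom, and *deviates* if it is not contained in its true atom. The value $\top$ does both, $\bot$ does neither, and an atom does exactly one. Let $a_t$ and $d_t$ count the coordinates of step $t$ that agree and that deviate. Then

$$|x|=\sum_{t=1}^T(a_t+d_t).\tag{3}$$

▷ **Claim 10.** For $1\le t<T$, we have $\rho_t(x)\ge a_t+d_{t+1}$.

**Proof.** If $(t,\alpha)$ agrees, then $\pi_{t,\alpha}(x_{t,\alpha})$ contains the vector $(1,P_t(\alpha))$. If $(t+1,\beta)$ deviates, then $x_{t+1,\beta}$ contains a vector $(u_\beta,v_\beta)$ with $v_\beta\ne u_\beta P_t(\beta)$. We show that the corresponding $a_t+d_{t+1}$ functionals are linearly independent.

Evaluate them at $(R'-P_tQ,\,Q)\in W$, where $R'$ and $Q$ have degree less than $m$. The values are

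$$R'(\alpha)\qquad\text{and}\qquad u_\beta R'(\beta)+\big(v_\beta-u_\beta P_t(\beta)\big)Q(\beta).$$

There are at most $m$ points $\alpha$, so we can choose $R'$ to make the values of the first kind arbitrary. There are at most $m$ points $\beta$, and the coefficient of each $Q(\beta)$ is nonzero. So we can then choose $Q$ to make the values of the second kind arbitrary. Functionals that jointly attain every vector of values are independent. ◁

**Proof of Lemma 8.** The first part is Claim 9. Suppose that the run rejects. The true atoms of step $1$ equal $[0]$, so $\rho_0(x)=d_1$. If $(T,\alpha)$ agrees, then $\pi_{T,\alpha}(x_{T,\alpha})$ contains $[P_T(\alpha)]\ne[0]$. Hence $\rho_T(x)\ge a_T$. By Claim 10 and (3),

$$\sum_{t=0}^T\rho_t(x)\ \ge\ d_1+\sum_{t=1}^{T-1}(a_t+d_{t+1})+a_T\ =\ |x|.$$

Thus $f\ge0$, and the value $0$ is attained when every coordinate is $\bot$. ◀

### 3.2 Reduction to the special case

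▶ **Lemma 11.** *Consider a circuit with $s$ gates, and let $q>s$ be a prime power. There is an explicit Reed–Solomon program over $K=\mathbb F_{q^8}$, of width $q$ and length $T<16s^2$, that has a run of degree $2s$. This run accepts if the circuit has value $1$ and rejects otherwise.*

**Proof.** We use four registers $G,H_1,H_2,Z\in\mathbb F_q[X]$, all initially zero. Fix a basis $\omega_1,\dots,\omega_4$ of $K$ over $\mathbb F_{q^2}$. The polynomial of the run will be

$$P=G\omega_1+H_1\omega_2+H_2\omega_3+Z\omega_4.$$

For $\alpha\in\mathbb F_{q^2}$, the coordinates of $P(\alpha)$ in this basis are the values of the four registers at $\alpha$.

Fix distinct elements $c_0,c_1,\dots,c_s\in\mathbb F_q$. Let $L_1,\dots,L_s$ be the Lagrange polynomials for the points $c_1,\dots,c_s$. The register $G$ is the memory, and $G(c_i)$ will hold the value of gate $i$.

*Instructions.* We use three kinds of instruction, where $z\in\mathbb F_q$ is a constant:

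$$
\begin{aligned}
&\text{(I)} && H_j\leftarrow H_j\pm L_i(z+X)\,G(c_i-X),\\
&\text{(II)} && G\leftarrow G\pm(1-H_1H_2)\,L_i(X),\\
&\text{(III)} && Z\leftarrow Z+1-H_1.
\end{aligned}
$$

Each is one step of a Reed–Solomon program. For (I), use the point set $A(c_i)$. By Lemma 6, the instruction adds $\pm L_i(z+\alpha)\,G(\alpha)^q$ to $H_j(\alpha)$ at every point $\alpha$ of this set. For (II) and (III), use $A(c_1)$.

In each case, one coordinate of $P(\alpha)$ is increased by a known function of $\alpha$ and the other three coordinates. Such a map is a permutation of $K$, and we take it as $\pi_{t,\alpha}$. Between consecutive instructions we insert a step on $A(c_0)$ with identity permutations. This makes consecutive point sets disjoint.

*Reading the memory.* Suppose $\deg G<s$. Interpolating $G(U-X)$ in the variable $U$ gives $G(U-X)=\sum_iL_i(U)\,G(c_i-X)$. Substituting $U=z+X$, we get

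$$G(z)=\sum_{i=1}^sL_i(z+X)\,G(c_i-X).\tag{4}$$

So $s$ instructions of type (I) add the *constant* polynomial $\pm G(z)$ to $H_j$.

*Evaluating a gate.* Let gate $i$ have inputs $a,b<i$, and suppose $H_1=H_2=0$. Do the following.

1. Add $G(c_a)$ to $H_1$ and $G(c_b)$ to $H_2$, using (4).
2. Apply (II) with index $i$.
3. Subtract $G(c_a)$ from $H_1$ and $G(c_b)$ from $H_2$.

The second step changes $G(c_i)$ by $\pm(1-G(c_a)G(c_b))$ and leaves the other memory cells unchanged. Hence the third step restores $H_1=H_2=0$.

*The program.* Run this routine with the plus sign for $i=2,\dots,s$. Now $G(c_i)$ is the value of gate $i$ for every $i$. Add $G(c_s)$ to $H_1$, apply (III), and subtract $G(c_s)$ again. Finally, run the routine with the minus sign for $i=s,\dots,2$. This clears the memory, because the inputs of each gate are cleared only after the gate itself.

At the end, $P=(1-v)\omega_4$, where $v$ is the value of the circuit. Instruction (II) is applied only when $H_1$ and $H_2$ are constant, so $\deg G<s$ throughout. It follows that all registers have degree at most $2s-2$. There are $2(s-1)(4s+1)+2s+1<8s^2$ instructions, so $T<16s^2$. ◀

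**Proof of Theorem 2.** Membership in P follows from Lemma 5, since values of $f$ are computed by Gaussian elimination.

For hardness, let $q$ be the least power of $p$ with $q\ge64s^3$. Apply Lemma 11, and then Lemma 8 with $m=q$ and $D=2s$. If the circuit has value $1$, then

$$\min f\le32s^3-q\le-q/2.\tag{5}$$

Otherwise $\min f=0$.

Elements of $K$ have $O(\log s)$ bits. We can therefore construct $K$, its subfields and the basis $\omega_1,\dots,\omega_4$ by exhaustive search in logarithmic space. Each entry of the representation is obtained from one instruction by field arithmetic on a constant number of stored elements. So the reduction runs in logarithmic space, which proves the second statement.

For the first statement, regard every $K$-subspace as an $\mathbb F_p$-subspace and set $w_e=[K:\mathbb F_p]=O(\log s)$. This multiplies $f$ by $[K:\mathbb F_p]$. ◀

**Proof of Corollary 3.** Index the classes by $E$, and identify the elements of each class with the atoms of $M_k$. Map a set $S$ to the point $x$ whose coordinate $x_e$ is the join of the elements of $S$ in class $e$. This map is onto, and the right-hand side of the inequality equals $|x|$.

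By the spanning condition, $r_1(S)$ and $r_2(S)$ are rank functions of $x$. So the problem is in P by Lemma 5. For hardness, take the instances (2) with $r_1=\sum_{t\text{ odd}}\rho_t$ and $r_2=\sum_{t\text{ even}}\rho_t$. Each atom of each coordinate contributes a single vector to each sum, so these are linear matroids. Any two atoms span their class because the representations preserve joins. ◀

## 4 Variants and Applications

### 4.1 Variants

**Approximation with few atoms.** Add $N$ copies of the function (2) on disjoint sets of coordinates, so that $n=NTq$. By (5), the minimum is either $0$ or at most $-Nq/2=-n/(2T)$. For fixed $\delta>0$, a polynomially large $N$ gives $n^\delta\ge\max\{k,2T\}$, as required.

**$k$-submodular functions.** Consider functions whose arguments are atoms or $\bot$. By Ward and Živný [20], such a function is $k$-submodular exactly when the following two conditions hold.

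- After one atom is fixed for each coordinate, the resulting set function is submodular.
- If $x_e=\bot$ and $a\ne b$ are atoms, the changes in value caused by setting $x_e=a$ and by setting $x_e=b$ have a non-negative sum.

▷ **Claim 12.** The restriction of (2) to points with no coordinate $\top$ is $k$-submodular.

**Proof.** The first condition holds because the set function is a sum of matroid rank functions minus cardinality.

For the second, let $e=(t,\alpha)$. The term $-|x|$ contributes $-2$ to the sum of the two changes. So it suffices to show that each of $\rho_{t-1}$ and $\rho_t$ increases under at least one of $a$ and $b$. This is clear for $\rho_0$ and $\rho_T$, since $\psi$ kills only one atom.

In any other rank function, the remaining coordinates contribute at most $2m-1<\dim W$ functionals. Take a nonzero pair $(R,Q)$ on which they all vanish, and divide $R$ and $Q$ by the largest common power of $X-\alpha$. The functionals still vanish, because their points differ from $\alpha$. Now $(R(\alpha),Q(\alpha))\ne(0,0)$. Hence at most one line of $K^2$ has an image under $\varphi_\alpha$ that vanishes on $(R,Q)$, and every other line increases the rank. ◁

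The point in Claim 9 has no coordinate $\top$. Hence deciding whether these $k$-submodular functions take a negative value is P-hard. In Bouchet's terminology [3], the proof shows that $r_1$ and $r_2$ are rank functions of multimatroids.

**The role of the permutations.** For comparison, we recall a case that is known to be easy (see [12]). Let $M_k$ be the lattice of subspaces of $K^2$, let all $w_e=1$, and suppose $V_e(a)=\sum_jB_{e,j}(a)$ for given linear maps $B_{e,j}$. Let $\mathcal B$ be the span of the maps $B_{e,j}\circ\mathrm{pr}_e$ on $(K^2)^E$.

For a subspace $Y$, the image $\mathcal B(Y)$ depends only on the projections $\mathrm{pr}_e(Y)$, and $Y$ lies in their direct sum. So $\min f=\min_Y(\dim\mathcal B(Y)-\dim Y)$. This is the non-commutative rank of $\mathcal B$ minus $2|E|$ [7], which can be computed in RNC [5, 13].

In our instances, each of $2r_1(x)-|x|$ and $2r_2(x)-|x|$ has this form after the atoms are relabelled, and $f$ is their average. The two functions need different labellings, and this is the source of the hardness.

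### 4.2 Applications

We now prove Theorem 4. To obtain binary terms, we replace the Reed–Solomon code by multilinear polynomials, whose restrictions to axis-parallel lines are few enough to serve as atoms.

**The program.** Let $\ell=\lceil\log_2s\rceil$. Give the gates distinct addresses $c_i\in\{0,1\}^\ell$, and let $L_i$ be the multilinear indicator of $c_i$. We use registers $G,H_1,H_2,Z,S_1,\dots,S_\ell$, which are multilinear polynomials over $\mathbb F_q$ and are initially zero. Write $S_0=G$.

To read the address $c$, add $S_{j-1}|_{X_j=c(j)}$ to $S_j$ for $j=1,\dots,\ell$, where $c(j)$ is the $j$-th bit of $c$. Then $S_\ell$ is the constant $G(c)$. Add $\pm S_\ell$ to $H_1$ or $H_2$, and undo the first $\ell$ instructions in reverse order.

With this way of reading, the program of Lemma 11 has $T=O(s\ell)$ instructions. Choose a prime $q$ with $T<q\le2T$. Let $P_t:\mathbb F_q^\ell\to\mathbb F_q^{\ell+4}$ list the registers after instruction $t$. Then $P_0=0$, and $P_T$ is a constant that is zero exactly when the circuit has value $1$.

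Let $\Lambda$ be the set of affine maps $\mathbb F_q\to\mathbb F_q^{\ell+4}$. The restriction of $P_t$ to an axis-parallel line lies in $\Lambda$. Give an instruction the direction $j$ if it substitutes for $X_j$, and the direction $1$ otherwise. For each line $\lambda$ in the direction of instruction $t$, there is an explicit permutation $\pi_{t,\lambda}$ of $\Lambda$ with

$$P_t|_\lambda=\pi_{t,\lambda}(P_{t-1}|_\lambda).$$

Indeed, on this line the instruction adds to one register an affine function determined by the other registers. In (II), we use the values of $H_1$ and $H_2$ at the point of $\lambda$ with $X_1=0$. This is correct because these registers are constant at that time.

**The function.** Take a variable $x_{t,\lambda}$ for each such pair $(t,\lambda)$. It ranges over the diamond with atom set $\Lambda$. For a point $z\in\lambda$, define

$$\mathrm{in}(t,z)=x_{t,\lambda}(z),\qquad\mathrm{out}(t,z)=\big(\pi_{t,\lambda}(x_{t,\lambda})\big)(z).$$

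These lie in the diamond with atom set $\mathbb F_q^{\ell+4}$, where evaluation sends $\bot$ to $\bot$ and $\top$ to $\top$. Let $\mathrm{out}(0,z)$ and $\mathrm{in}(T+1,z)$ be the atom $0$.

The distance in the Hasse diagram of a diamond is $\operatorname{dist}(a,b)=2|a\vee b|-|a|-|b|$. It takes values in $\{0,1,2\}$. It is submodular in the pair $(a,b)$, because $(a,b)\mapsto a\vee b$ preserves joins and height is monotone and modular. Put

$$g(x)=\sum_{t=0}^T\ \sum_{z\in\mathbb F_q^\ell}\operatorname{dist}\big(\mathrm{out}(t,z),\mathrm{in}(t+1,z)\big)+2\cdot\#\{(t,\lambda):x_{t,\lambda}\text{ is an atom}\}.$$

▷ **Claim 13.** The function $g$ is submodular.

**Proof.** Fix points $x,y$ and a variable $v$. Each map in or out of $v$ preserves the meet and join of $x_v$ and $y_v$, unless these are distinct atoms with the same image. Call that event a *collision*. In a collision, the images of the meet and of the join are each at distance $1$ from the common image. By the triangle inequality and the submodularity of dist, the double sum violates the submodular inequality by at most $2$ per collision.

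Distinct affine maps agree in at most one point. So if $x_v$ and $y_v$ are distinct atoms, then $v$ has at most one collision among its maps in and one among its maps out. Its unary term satisfies the submodular inequality with slack $4$, which covers both. In all other cases $x_v$ and $y_v$ are comparable, and the unary term gives equality. ◁

**Proof of Theorem 4.** If the circuit has value $1$, set $x_{t,\lambda}=P_{t-1}|_\lambda$. All distances vanish, so $g(x)=2Tq^{\ell-1}<2q^\ell$.

Suppose the circuit has value $0$, and let $x$ be arbitrary. The term indexed by $(t,z)$ is at least

$$\operatorname{dist}\big(\mathrm{in}(t+1,z),P_t(z)\big)-\operatorname{dist}\big(\mathrm{out}(t,z),P_t(z)\big).$$

Add these bounds and group them by variable. The constants at the two ends contribute $2q^\ell$, since $P_0(z)=0\ne P_T(z)$. A variable that equals $\bot$, $\top$ or $P_{t-1}|_\lambda$ contributes $0$. Any other atom contributes at least $2(q-1)-2q=-2$, which its unary term cancels. Hence $g(x)\ge2q^\ell$.

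There are $q^{O(\ell)}=s^{O(\log s)}$ variables, atoms and terms. The tables of all terms can be written out in space $O(\log^2s)$. ◀

## 5 Discussion

We have shown that a linear representation and unary weights do not make submodular minimization on diamonds parallelizable, unless $\mathrm P\subseteq\mathrm{RNC}$. Our reduction needs polynomially many atoms, and it leaves open whether the problem is in RNC for each fixed $k$. It also relies on finite fields, so P-completeness over $\mathbb Q$ remains open. Finally, Theorem 4 does not cover sums of bounded-arity terms that are individually submodular.

## References

[1] M. Ben-Or and R. Cleve. Computing algebraic formulas using a constant number of registers. *SIAM J. Comput.*, 21(1), 1992.

[2] C. H. Bennett. Logical reversibility of computation. *IBM J. Res. Develop.*, 17(6), 1973.

[3] A. Bouchet. Multimatroids I. Coverings by independent sets. *SIAM J. Discrete Math.*, 10(4), 1997.

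[4] D. Chakrabarty, Y. Chen, and S. Khanna. A polynomial lower bound on the number of rounds for parallel submodular function minimization. In *FOCS*, 2021.

[5] H. Derksen and V. Makam. Polynomial degree bounds for matrix semi-invariants. *Adv. Math.*, 310, 2017.

[6] U. Feige and J. Kilian. Making games short. In *STOC*, 1997.

[7] M. Fortin and C. Reutenauer. Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank. *Sém. Lothar. Combin.*, 52, 2004.

[8] S. Fujishige, T. Király, K. Makino, K. Takazawa, and S. Tanigawa. Minimizing submodular functions on diamonds via generalized fractional matroid matchings. *J. Combin. Theory Ser. B*, 157, 2022.

[9] L. M. Goldschlager, R. A. Shaw, and J. Staples. The maximum flow problem is log space complete for P. *Theoret. Comput. Sci.*, 21, 1982.

[10] R. Greenlaw, H. J. Hoover, and W. L. Ruzzo. *Limits to Parallel Computation: P-Completeness Theory*. Oxford University Press, 1995.

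[11] R. Gurjar and R. Rathi. Linearly representable submodular functions: An algebraic algorithm for minimization. In *ICALP*, 61:1–61:15, 2020.

[12] M. Hamada and H. Hirai. Computing the nc-rank via discrete convex optimization on CAT(0) spaces. *SIAM J. Appl. Algebra Geom.*, 5(3), 2021.

[13] G. Ivanyos, Y. Qiao, and K. V. Subrahmanyam. Constructive non-commutative rank computation is in deterministic polynomial time. *Comput. Complexity*, 27, 2018.

[14] A. Krokhin and B. Larose. Maximizing supermodular functions on product lattices, with application to maximum constraint satisfaction. *SIAM J. Discrete Math.*, 22(1), 2008.

[15] F. Kuivinen. On the complexity of submodular function minimisation on diamonds. *Discrete Optim.*, 8(3), 2011.

[16] L. Lovász. On determinants, matchings, and random algorithms. In *Fundamentals of Computation Theory*, 1979.

[17] T. Oki and T. Soma. Algebraic algorithms for fractional linear matroid parity via non-commutative rank. In *SODA*, 2023.

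[18] V. Guruswami and A. Rudra. Explicit codes achieving list decoding capacity: Error-correction with optimal redundancy. *IEEE Trans. Inform. Theory*, 54(1), 2008.

[19] A. Huber and V. Kolmogorov. Towards minimizing $k$-submodular functions. In *ISCO*, 2012.

[20] J. Ward and S. Živný. Maximizing $k$-submodular functions and beyond. *ACM Trans. Algorithms*, 12(4), 2016.

[21] L. R. Welch and E. R. Berlekamp. Error correction for algebraic block codes. US Patent 4,633,470, 1986.

[22] A polynomial time algorithm for minimizing submodular functions on modular lattices. Preprint, arXiv:2612.47210.
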